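\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A Short Proof of the Full Multigrid Error Estimate for Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the error estimate of Jia, Xie, Xie and Xu for their full multigrid
method for nonlinear eigenvalue problems. We work under their hypotheses: a simple eigenvalue, a
Lipschitz condition on the nonlinearity, a priori estimates for Galerkin eigenpairs, a contracting
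linear solver, and enough error reduction on each level to offset the refinement. The idea is to
measure the eigenvalue and eigenfunction errors in one norm, with a weight determined by the coarse
space. In this norm the one-step estimate holds for every normalized input. The side condition that
earlier proofs impose on each iterate is no longer needed, and a single induction gives the energy,
$L^2$ and eigenvalue estimates, with explicit constants.
\end{abstract}

\section{Introduction}
Nonlinear eigenvalue problems, such as the Gross-Pitaevskii and Kohn-Sham equations, describe ground
states in quantum physics and chemistry \cite{BaoDu,CCM}. Their finite element discretizations are
large, so one would like to solve them at the cost of a linear boundary value problem. For boundary
value problems, full multigrid reaches the discretization accuracy with linear work
\cite{Hackbusch}. The multilevel correction method \cite{LinXie,XieJCP,XieXie} carries this over to
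eigenvalue problems by alternating linear solves on fine meshes with small eigenvalue problems. A
version with inexact linear solves was given in \cite{XieFMG} for linear eigenvalue problems, and by
Jia, Xie, Xie and Xu \cite{JXXX} for nonlinear ones.

The main theorem of \cite{JXXX}, Theorem 3.2 there, bounds the algebraic error on the finest mesh.
It assumes a Lipschitz condition, a priori Galerkin estimates, a contracting linear solver, and
sufficient error reduction per level. Its proof rests on a one-step estimate which is conditional.
If $(\bar\lambda,\bar u)$ is the discrete eigenpair on the current mesh and $\eps$ is a small number
determined by the coarse space, the input $(\mu,w)$ must satisfy
\begin{equation}\label{side}
|\bar\lambda-\mu|+\|\bar u-w\|_0\le \eps\,\|\bar u-w\|_a ,
\end{equation}
where $\|\cdot\|_a$ is the energy norm. This condition has to be recovered after each step. It has
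to be assumed or verified again on each new mesh, because $(\bar\lambda,\bar u)$ changes and
\eqref{side} does not pass to sums of errors. The later analyses of semilinear equations
\cite[Theorem 3.1]{XuXie} and of linear eigenvalue problems \cite[Theorem 3.1]{XuXieZhang} carry
conditions of the same kind.

The purpose of this paper is to prove the theorem, under its remaining hypotheses, without
\eqref{side}. Instead of comparing the two sides of \eqref{side}, we divide by $\eps$ and take their
maximum. This is a norm of the error. The one-step estimate becomes unconditional, a change of mesh
costs only a triangle inequality, and the $L^2$ and eigenvalue errors need no separate treatment.

The original proof is already elementary, and the gain lies in removing this one part of it. The two
estimates for the linear solve in Theorem \ref{step} are those of \cite{JXXX}, and the induction over
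the levels is the classical nested iteration argument \cite[Chapter 5]{Hackbusch}. Controlling lower
order terms by a duality estimate is familiar from \cite{Schatz,Xu96}. Unweighted norms on
$\R\times H_0^1(\Omega)$ are used in \cite{XuXieYue} for a different, Newton-based method. We have
not seen the weighted norm applied to the present algorithm.

Section 2 fixes the setting and the hypotheses. Section 3 contains the algorithm, the proof and the
work estimate. Two short examples follow in Section 4, and Section 5 concludes.

\section{Finite element discretization and assumptions}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz domain and let $V=H_0^1(\Omega)$. We write
$(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ inner product and norm. For a bounded, symmetric,
uniformly positive definite matrix $\mathcal A$, put
\[
\widehat a(w,v)=(\mathcal A\nabla w,\nabla v),\qquad \|v\|_a=\widehat a(v,v)^{1/2},
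\]
and let $c_P$ be the Poincar\'e constant, so that $\|v\|_0\le c_P\|v\|_a$ on $V$. We abbreviate the
nonlinearity $f(x,w)$ to $f(w)$.

The \emph{eigenvalue problem on a subspace} $S\subseteq V$ asks for $(\mu,w)\in\R\times S$ with
\begin{equation}\label{evp}
\|w\|_0=1,\qquad \widehat a(w,v)=(\mu w-f(w),v)\quad\forall v\in S .
\end{equation}
Let $U=(\lambda,u)$ be the desired solution on $V$, with $\lambda$ simple. For a linear finite
element space $V_h\subset V$, let $(\bar\lambda_h,\bar u_h)$ be the solution on $V_h$ that
approximates $U$, and set $\delta_h(u)=\inf_{v\in V_h}\|u-v\|_a$.

The following hypotheses are those of \cite{JXXX}. In them, $C_f$ and $C_u$ are independent of the
mesh sizes. The positive quantity $\eta_a(S)$ satisfies $\eta_a(V_h)\to0$ as $h\to0$, and
$\eta_a(S')\le\eta_a(S)$ whenever $S\subseteq S'$.

\medskip\noindent\textbf{Assumption A.} For all $w,v,\psi\in V$,
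\[
|(f(w)-f(v),\psi)|\le C_f\|w-v\|_0\|\psi\|_a .
\]

\noindent\textbf{Assumption B1.} The pair $(\bar\lambda_h,\bar u_h)$ satisfies
\begin{align*}
\|u-\bar u_h\|_a&\le(1+C_u\eta_a(V_h))\,\delta_h(u),\\
|\lambda-\bar\lambda_h|+\|u-\bar u_h\|_0&\le C_u\eta_a(V_h)\|u-\bar u_h\|_a .
\end{align*}

\noindent\textbf{Assumption B2.} For a subspace $S\subseteq V_h$, the solution $(\lambda_S,u_S)$ on
$S$ that approximates $(\bar\lambda_h,\bar u_h)$ satisfies
\begin{align*}
\|\bar u_h-u_S\|_a&\le(1+C_u\eta_a(S))\inf_{v\in S}\|\bar u_h-v\|_a,\\
|\bar\lambda_h-\lambda_S|+\|\bar u_h-u_S\|_0&\le C_u\eta_a(S)\|\bar u_h-u_S\|_a .
\end{align*}

As in \cite{JXXX}, it is part of the hypotheses that these solutions exist and are the ones the
algorithm selects. We need B1 and B2 only for the spaces that occur in the algorithm.

\begin{remark}
The arXiv version of \cite{JXXX} prints $\|v\|_a$ for $\|\psi\|_a$ in Assumption A, and $\|\cdot\|_1$
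for $\|\cdot\|_a$ in the infimum in B2. We have stated both in the form in which the proof there
uses them.
\end{remark}

\section{The full multigrid algorithm and its analysis}
Consider nested finite element spaces $V_H\subseteq V_{h_1}\subset\cdots\subset V_{h_n}$ with
refinement index $\beta>1$. Write $\bar U_k=(\bar\lambda_{h_k},\bar u_{h_k})$ and
$\delta_k=\delta_{h_k}(u)$. We assume
\begin{equation}\label{mesh}
\delta_{k-1}\le\beta\,\delta_k,\qquad k=2,\dots,n ;
\end{equation}
in \cite{JXXX} equality is assumed. Put $\eps=C_u\eta_a(V_H)$, and define a norm on $\R\times V$ by
\begin{equation}\label{norm}
\tn{(\mu,w)}=\max\Big\{\|w\|_a,\ \frac{|\mu|+\|w\|_0}{\eps}\Big\}.
\end{equation}
On spaces containing $V_H$ we have $C_u\eta_a\le\eps$. The second inequalities of B1 and B2
therefore say that, for a Galerkin error, the maximum in \eqref{norm} equals its first entry. The
first inequalities then give
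\begin{align}
\tn{U-\bar U_k}&\le(1+\eps)\,\delta_k,\label{B1}\\
\tn{\bar U_k-(\lambda_S,u_S)}&\le(1+\eps)\,\|\bar u_{h_k}-v\|_a
\qquad(v\in S,\ \ V_H\subseteq S\subseteq V_{h_k}).\label{B2}
\end{align}

\subsection{The correction step}
\begin{algorithm}[Correction step \cite{JXXX}]\label{alg1}
The input is a pair $Y=(\mu,w)\in\R\times V_{h_k}$ with $\|w\|_0=1$.
\begin{enumerate}
\item Let $\widehat w\in V_{h_k}$ be defined by
\begin{equation}\label{aux}
\widehat a(\widehat w,v)=(\mu w-f(w),v)\quad\forall v\in V_{h_k}.
\end{equation}
Starting from $w$, apply $m$ multigrid iterations to \eqref{aux}, and call the result $\widetilde w$.
\item Solve \eqref{evp} on $S=V_H+\operatorname{span}\{\widetilde w\}$ and return
$\Phi_k(Y)=(\lambda_S,u_S)$.
\end{enumerate}
\end{algorithm}

The hypothesis on the linear solver is that, for a fixed $\theta\in[0,1)$,
\begin{equation}\label{mg}
\|\widehat w-\widetilde w\|_a\le\theta\,\|\widehat w-w\|_a .
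\end{equation}
Fix $\Lambda\ge1$ with $|\bar\lambda_{h_k}|\le\Lambda$ for all $k$, and set
\begin{equation}\label{gamma}
K=C_f+c_P\Lambda,\qquad \gamma=(1+\eps)\big(\theta+(1+\theta)K\eps\big).
\end{equation}
By \eqref{B1}, $|\bar\lambda_{h_k}|\le|\lambda|+\eps(1+\eps)\|u\|_a$. Thus $K$ can be chosen
independently of the levels and bounded as $H\to0$, and then $\gamma\to\theta$.

\begin{theorem}\label{step}
Under Assumptions A and B2 and \eqref{mg}, every input $Y$ of Algorithm \ref{alg1} satisfies
\[
\tn{\bar U_k-\Phi_k(Y)}\le\gamma\,\tn{\bar U_k-Y}.
\]
\end{theorem}

\begin{proof}
Write $\bar U_k=(\bar\lambda,\bar u)$, $D=\tn{\bar U_k-Y}$ and $z=\bar u-\widehat w$. Subtract
\eqref{aux} from the equation for $\bar u$ and test with $z$. Since $\|w\|_0=1$,
\begin{align*}
\|z\|_a^2&=\bar\lambda\,(\bar u-w,z)+(\bar\lambda-\mu)(w,z)-(f(\bar u)-f(w),z)\\
&\le K\big(|\bar\lambda-\mu|+\|\bar u-w\|_0\big)\|z\|_a\le K\eps D\,\|z\|_a .
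\end{align*}
Hence $\|z\|_a\le K\eps D$. By \eqref{mg} and $\|\widehat w-w\|_a\le\|z\|_a+D$,
\[
\|\bar u-\widetilde w\|_a\le\|z\|_a+\theta(\|z\|_a+D)\le\big(\theta+(1+\theta)K\eps\big)D .
\]
Now take $v=\widetilde w$ in \eqref{B2}.
\end{proof}

\subsection{The full multigrid scheme}
\begin{algorithm}[Full multigrid \cite{JXXX}]\label{alg2}
Fix an integer $p\ge1$.
\begin{enumerate}
\item Solve \eqref{evp} on $V_{h_1}$ and set $U_1=\bar U_1$.
\item For $k=2,\dots,n$, obtain $U_k=(\lambda_{h_k},u_{h_k})$ by applying $\Phi_k$ to $U_{k-1}$ a
total of $p$ times.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Suppose that Assumptions A, B1 and B2, \eqref{mesh} and \eqref{mg} hold, and that $\beta\gamma^p<1$.
Then, with $c=(1+\beta)(1+\eps)$, the output of Algorithm \ref{alg2} satisfies
\begin{align}
\|\bar u_{h_n}-u_{h_n}\|_a&\le c\,\frac{\gamma^p}{1-\beta\gamma^p}\,\delta_{h_n}(u),\label{res1}\\
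|\bar\lambda_{h_n}-\lambda_{h_n}|+\|\bar u_{h_n}-u_{h_n}\|_0
&\le c\,C_u\,\frac{\gamma^p}{1-\beta\gamma^p}\,\eta_a(V_H)\,\delta_{h_n}(u).\label{res2}
\end{align}
\end{theorem}

\begin{proof}
Let $R=c\gamma^p/(1-\beta\gamma^p)$, so that $R=\gamma^p(c+\beta R)$. The two estimates together are
the case $k=n$ of
\[
\tn{\bar U_k-U_k}\le R\,\delta_k .
\]
This is trivial for $k=1$. If it holds for $k-1$, then Theorem \ref{step}, \eqref{B1} and
\eqref{mesh} give
\begin{align*}
\tn{\bar U_k-U_k}
&\le\gamma^p\big(\tn{\bar U_k-U}+\tn{U-\bar U_{k-1}}+\tn{\bar U_{k-1}-U_{k-1}}\big)\\
&\le\gamma^p(c+\beta R)\,\delta_k=R\,\delta_k .\qedhere
\end{align*}
\end{proof}

\begin{remark}
Theorem \ref{main} is Theorem 3.2 of \cite{JXXX} at full strength. The factor given there is
\[
\big(1+C_u\eta_a(V_H)\big)\big(\theta+(1+\theta)(\widetilde C_u+C_f)\eta_a(V_H)\big),
\]
with an unspecified constant $\widetilde C_u$. It equals \eqref{gamma} for
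$\widetilde C_u+C_f=C_uK$, which is the value the computation there produces. The constant $c$ is
bounded independently of all meshes, because $\gamma<1$ forces $\eps<1/K\le1/c_P$.

The one-step theorem of \cite{JXXX} is also recovered. If a normalized input satisfies \eqref{side},
then $\tn{\bar U_k-Y}=\|\bar u_{h_k}-w\|_a$, so Theorem \ref{step} gives the reduction in the energy
norm. The other conclusion of that theorem is the second inequality of B2.
\end{remark}

\subsection{Computational work}
For completeness we include the work count of \cite{JXXX}, whose argument is unchanged. Let
$N_k=\dim V_{h_k}\approx\beta^{d(k-n)}N_n$, and keep $m$ and $p$ fixed.

\begin{theorem}
Let Algorithm \ref{alg2} run on $\vartheta$ nodes, with work $\mathcal O(M_{h_1})$ for its first
step. Suppose that a correction step on level $k$ costs each node $\mathcal O(N_k)$ for the
multigrid iterations, $\mathcal O(\varpi N_k/\vartheta)$ for assembling the matrices of $\varpi$
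nonlinear iterations, and $\mathcal O(M_H)$ for solving the small eigenvalue problem. Then the work
per node is
\[
\mathcal O\big((1+\varpi/\vartheta)N_n+M_H\log N_n+M_{h_1}\big).
\]
\end{theorem}

\begin{proof}
Add the costs over the levels, using $\sum_kN_k=\mathcal O(N_n)$ and $n=\mathcal O(\log N_n)$.
\end{proof}

\section{Two examples}
Neither example is needed for the proof above.

\begin{example}[The Gross-Pitaevskii nonlinearity]
For $f(w)=Ww+\zeta w^3$ with $W\in L^\infty(\Omega)$ and $\zeta\ne0$, Assumption A fails on the whole
of $V$, as scaling $w$ shows. However, Theorem \ref{main} uses it only for the functions
$\bar u_{h_k}$ and the inputs of the correction steps. By \eqref{B1}, and by \eqref{B2} with $v=0$,
all of these have energy norm at most $\rho=(2+\eps)^2\|u\|_a$. Let $c_S$ be such that
$\|v\|_{L^6}\le c_S\|v\|_a$ on $V$. For $\|w\|_a,\|v\|_a\le\rho$, H\"older's inequality gives
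\[
|(w^3-v^3,\psi)|\le\|w-v\|_0\,\|w^2+wv+v^2\|_{L^3}\|\psi\|_{L^6}
\le3c_S^3\rho^2\|w-v\|_0\|\psi\|_a .
\]
So Theorem \ref{main} applies with $C_f=c_P\|W\|_{L^\infty}+3|\zeta|c_S^3\rho^2$, provided its other
hypotheses hold. For Galerkin estimates of the type B1 and B2 for the ground state, see
\cite{CCM,XieXie}.
\end{example}

\begin{example}[Inexact solution of the small problems]
Suppose that each correction step returns, in place of $\Phi_k(Y)$, a normalized pair
$Z\in\R\times V_{h_k}$ with
\[
\tn{\Phi_k(Y)-Z}\le\tau\,\tn{\Phi_k(Y)-Y}.
\]
Such a pair need not satisfy \eqref{side}, but it is an admissible input for Theorem \ref{step}.
That theorem and the triangle inequality give
\[
\tn{\bar U_k-Z}\le\gamma'\,\tn{\bar U_k-Y},\qquad \gamma'=\gamma+\tau(1+\gamma).
\]
Hence, with Assumption A on all of $V$, Theorem \ref{main} and its proof remain valid with $\gamma'$
in place of $\gamma$, including in the condition $\beta\gamma'^{\,p}<1$.
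\end{example}

\section{Concluding remarks}
In the norm \eqref{norm}, Assumptions B1 and B2 each become one quasi-optimality estimate, and the
correction step obeys one unconditional error bound. The theorem of \cite{JXXX} then follows by the
same induction as for a linear boundary value problem. As in \cite{JXXX}, B1 and B2 remain
hypotheses, to be checked for each model. The only property of the linear solver that the error
estimate uses is \eqref{mg}.

\end{document}
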